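# Invariants of the Motion in Skew-Symmetric Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the conserved quantities of continuous-time Recurrent Neural Networks (RNNs) with hyperbolic tangent activation and skew-symmetric weights. For every such weight matrix, in every dimension, we determine the exact number of independent meromorphic invariants of the pre-activations. For a connected network the answer is all or nothing. Chains and rings whose weights have a common modulus are completely integrable, and their invariants are Ising partition functions. Every other connected network conserves only its energy and the linear functions coming from the kernel of the weight matrix. The proof examines an invariant at a complex pole of the activation function, where it must be conserved by several smaller networks at once.

## 1 Introduction

A recurrent network that generates a signal without input must keep its state from decaying or blowing up. Skew-symmetric weights are a standard way to pursue this goal [2]. Casoni, Guidi, Betti, Melacci and Gori [1] studied the free dynamics $\dot x=\tanh(Ax)$ and found an invariant of the motion when $A$ is a direct sum of $2\times2$ skew-symmetric blocks. In that setting each block conserves its own energy, so $2d$ neurons retain $d$ independent numbers about their initial state forever.

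For a linear network the block structure is no restriction, since it can be reached by an orthogonal change of basis. As noted in [1], the activation function prevents this step. We therefore ask: *how many invariants does a tanh network with an arbitrary skew-symmetric matrix have, and which networks have as many as the block-diagonal ones?*

**Contributions.** (*i*) We give an exact formula for the number of independent meromorphic invariants, valid for every skew-symmetric matrix (Theorem 1). (*ii*) We deduce that a connected network is completely integrable precisely when its matrix has rank at most two, or it is a chain or ring with weights of equal modulus. In all other connected networks, only the energy and the linear invariants remain (Corollary 1). (*iii*) We show that in every dimension, even or odd, the energy is the only meromorphic invariant of $\dot x=\tanh(Ax)$ for almost every $A$ (Proposition 4).

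## 2 State Space Dynamics and Invariants

**Integrable Systems Overview.** The Hamiltonian structure of networks with skew-symmetric couplings is known, both for neural networks [3] and for learning in zero-sum network games [4]. One such network is a classical integrable system. On a directed ring with unit weights, the activations obey
$$\dot u_k=(1-u_k^2)(u_{k+1}-u_{k-1}).$$
This is the discrete modified KdV equation of Ablowitz and Ladik, also called the Schur flow [5, 6, 7]. Its invariants come from traces of transfer matrices, and such traces have also been related to Ising partition functions [8]. We claim no novelty for the integrability of this lattice, although we include a short proof that covers all sign patterns and open chains.

Our main concern is the converse. Kozlov and Treshchev [9] classified Toda-type Hamiltonians with a complete set of integrals polynomial in the momenta. For skew-symmetric Lotka–Volterra systems, which correspond to an exponential activation, many integrable graphs have been constructed [10, 11, 12], and there is numerical evidence of chaos for other small graphs [11]. We know of no classification for the hyperbolic tangent.

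Meromorphic invariants are the usual setting for non-integrability results [13, 14]. We adapt Ziglin's lemma on leading terms [13] and combine it with a period obstruction in the manner of Poincaré. The complex poles of $\tanh$ were used by Fefferman [15] for a different purpose, the identification of feedforward networks.

**Modeling invariants of RNNs.** Let $A\in\mathbb R^{n\times n}$ be skew-symmetric and consider
$$\dot x=\tanh(Ax+b),\tag{1}$$
where $\tanh$ acts component-wise. The model of [1] has $b=0$. The pre-activations $y=Ax+b$ satisfy
$$\dot y=A\tanh y.\tag{2}$$
If $A$ is invertible, Eqs. (1) and (2) are the same system in different coordinates. If $A$ is singular, Eq. (2) describes the pre-activations for all biases at once.

Write $(u,v)=\sum_k u_kv_k$, and define a Poisson bracket and an energy $H$ by
$$\{F,G\}=(\nabla F,A\nabla G),\qquad K(y)=\prod_{k=1}^n\cosh y_k,\qquad H=\log K.$$
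Two functions *commute* if their bracket vanishes. Along Eq. (2) we have $\dot F=\{F,H\}$. We accordingly define an *invariant* to be a meromorphic function on $\mathbb C^n$ that commutes with $K$. The candidates thus include all entire functions, and all rational expressions in the pre-activations and in exponentials of their linear combinations.

Functions are *independent* if their differentials are linearly independent at some point. Let $\nu(A)$ be the largest number of independent invariants. The function $K$ and the linear forms $(v,y)$, $v\in\ker A$, are always invariants.

We also use a weaker notion. A *local invariant* is a germ of a meromorphic function at the point
$$y_*=\tfrac{i\pi}{2}(1,\dots,1)$$
that commutes with $K$. Let $\nu_*(A)$ be the largest number of independent local invariants. Clearly $\nu(A)\le\nu_*(A)$.

## 3 Linear RNNs

The linear network $\dot y=Ay$ provides the reference count. In a suitable orthonormal basis, $A$ consists of $2\times2$ blocks and a zero block. The squared norms of the two-dimensional components, together with the kernel coordinates, give
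$$e(A):=\dim\ker A+\tfrac12\operatorname{rank}A$$
independent commuting invariants. A system with this many independent commuting invariants is *completely integrable*. Every skew-symmetric linear RNN is therefore completely integrable, whatever its wiring.

## 4 Hyperbolic Tangent RNNs

### 4.1 The number of invariants

Call neurons $k$ and $l$ *neighbours* if $A_{kl}\neq0$. For a connected component $C$ of the resulting graph, let $A_C$ be the corresponding block of $A$. We call $C$ *uniform* if it is a chain (a path, possibly a single neuron) or a ring (a cycle), and all its nonzero weights have the same modulus. Their signs are arbitrary.

**Theorem 1.** *For every real skew-symmetric matrix $A$,*
$$\nu(A)=\nu_*(A)=\dim\ker A+\sum_{C\ \mathrm{uniform}}\tfrac12\operatorname{rank}A_C+\#\{C\ \text{not uniform}\}.\tag{3}$$
*This number is attained by invariants that are entire, real on $\mathbb R^n$, and commute with each other.*

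Comparing Eq. (3) with $e(A)$ gives the following classification.

**Corollary 1.** *Eq. (2) is completely integrable by meromorphic invariants if and only if each component is uniform or has rank two. If the network is connected and not uniform, every invariant is functionally dependent on $K$ and the forms $(v,y)$, $v\in\ker A$.*

We construct the invariants in Section 4.2 and prove the upper bound in Sections 4.3 and 4.4.

### 4.2 Uniform rings and chains

Consider a uniform ring, with indices modulo $n$. After rescaling time, $A_{k,k+1}=\epsilon_k\in\{\pm1\}$. For $s\in\{\pm1\}^n$, put $\beta_k(s)=\epsilon_ks_ks_{k+1}$ and $W_\tau(s)=\prod_k(1+\tau\beta_k(s))$. Define
$$Z_\tau(y)=2^{-n}\sum_{s}W_\tau(s)\,e^{(s,y)}=\sum_{j=0}^n\tau^jI_j(y).$$
This is the partition function of an Ising ring in the external field $y$. Notice that $I_0=K$.

**Proposition 1.** *On a uniform ring the functions $I_j$ commute. Every uniform ring or chain has $e(A)$ independent commuting invariants that are entire and real on $\mathbb R^n$.*

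*Proof. Commutation.* We have
$$\{Z_\tau,Z_\mu\}=4^{-n}\sum_{s,t}W_\tau(s)W_\mu(t)\,e^{(s+t,y)}\sum_k\epsilon_k(s_kt_{k+1}-s_{k+1}t_k).$$
Fix $s+t$, and hence the set $\Delta=\{k:t_k=-s_k\}$. An edge contributes to the last sum only if exactly one of its ends is in $\Delta$. The sum therefore vanishes if $\Delta$ is empty or is the whole ring. Otherwise, each maximal arc $[p,q]$ of $\Delta$ contributes $2(\beta_q(s)-\beta_{p-1}(s))$.

Fix one arc, and consider the pairs $(s,t)$ for which its contribution is nonzero. Reverse the signs of $s$ and $t$ on this arc. For both $s$ and $t$, this exchanges the values of $\beta_{p-1}$ and $\beta_q$ and leaves the other $\beta_k$ unchanged. It is thus an involution that preserves $s+t$ and both weights, and reverses the contribution of the arc. Hence $\{Z_\tau,Z_\mu\}=0$.

*Independence.* Let $(Sy)_k=\epsilon_ky_{k+1}$. Then $S$ is orthogonal, $A=S-S^{-1}$, and $S^n=\pm\mathrm{Id}$. The functions $I_j$ are even, and the Hessian of $I_0$ at the origin is $\mathrm{Id}$.

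For $1\le j<n$, expand $W_\tau$ as a sum over sets of edges. Only sets of $j$ consecutive edges contribute to the quadratic part of $I_j$, which is $(y,S^jy)$. Its Hessian is therefore $S^j+S^{-j}$. Put $T=S+S^{-1}$. It follows that, for every $j\geq0$, some linear combination of the $I_l$ has gradient $T^jy+O(|y|^3)$. This gives as many independent invariants as $T$ has distinct eigenvalues.

The eigenvalues of $S$ are the $n$ distinct roots of $\lambda^n=\prod_k\epsilon_k$, and exactly $\dim\ker A$ of them are real. So $T$ has $e(A)$ distinct eigenvalues.

*Chains.* Since $\tanh$ is odd, we may change the signs of neurons to arrange that $A_{k,k+1}=1$ for $1\le k<n$. Take a ring $\tilde A$ of $2n+2$ neurons, with $\epsilon_k=1$ for $0\le k\le n$ and $\epsilon_k=-1$ for $-n-1\le k\le-1$. The orthogonal involution $(\iota y)_k=-y_{-k}$ commutes with $\tilde A$, and $Z_\tau\circ\iota=Z_{-\tau}$.

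The fixed space $V$ of $\iota$ has coordinates $y_1,\dots,y_n$. In these coordinates $\tilde A|_V=A$, and the inner product is twice the standard one. Each $I_{2l}$ is $\iota$-invariant, so its gradient at a point of $V$ lies in $V$. The restrictions $I_{2l}|_V$ therefore commute for the bracket of the chain. They include $K^2$, so they are invariants.

Each $\tilde A^{2j}$ is a linear combination of the matrices $S^{2l}+S^{-2l}$. We thus obtain invariants of the chain with gradients $A^{2j}y+O(|y|^3)$. The eigenvalues of $A$ are $2i\cos(k\pi/(n+1))$, $1\le k\le n$, so $A^2$ has $\lceil n/2\rceil=e(A)$ distinct eigenvalues. $\square$

**Remark 1.** The real level sets of $K$ are compact. By the Liouville–Arnold theorem [16], almost every solution $y(t)$ of a uniform ring or chain is quasi-periodic, however strongly the neurons saturate.

### 4.3 Invariants at a pole of the activation

We now use the coordinates $w=y-y_*$. Then $\tanh y_k=\coth w_k$ and, after dropping a constant factor, $K=\prod_k\sinh w_k$.

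Fix a neuron $o$ whose set $N$ of neighbours is nonempty. Let $a$ be the column of $A$ with entries $a_k=A_{ko}$, and put
$$D=\{\,\cdot\,,w_o\}=\sum_ka_k\partial_k,\qquad z_j=\frac{w_j}{a_j},\qquad R_j=\prod_{k\ne o,j}\sinh(w_k-a_kz_j)\quad(j\in N).$$
We regard functions on the hyperplane $\{w_o=0\}$ as functions that do not depend on $w_o$. This defines their brackets.

**Lemma 1.** *If there are $r$ independent local invariants, then there are $r-1$ independent meromorphic germs $f$ at the origin of $\{w_o=0\}$ that satisfy*
$$Df=0,\qquad \{f,R_j\}=0\quad\text{for all }j\in N.\tag{4}$$

*Proof. Independent restrictions.* By basis exchange, we may take the invariants to be $K,F_1,\dots,F_{r-1}$. They are meromorphic on a polydisc centred at the origin. Let $P$ be its intersection with $\{w_o=0\}$.

Let $U\subset P$ be a ball on which $K_o:=\prod_{k\ne o}\sinh w_k$ does not vanish. We will freely replace $U$ by smaller balls inside it. Call a function that is holomorphic near $U$ in $\mathbb C^n$ *extendable* if the restrictions to $U$ of the function and of all its partial derivatives extend meromorphically to $P$. After multiplying by powers of $K$ and shrinking $U$, all the $F_l$ are extendable. Write $f_l=F_l|_U$.

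The $f_l$ are independent exactly when the form
$$\omega=dK\wedge dF_1\wedge\dots\wedge dF_{r-1}$$
is nonzero at some point of $U$. Suppose they are dependent. After renumbering and shrinking $U$, the differentials of $f_1,\dots,f_q$ are everywhere independent and $f_{q+1}=\Psi(f_1,\dots,f_q)$, with $\Psi$ holomorphic (a constant if $q=0$). By Cramer's rule and induction on the order of differentiation, every $(\partial^\alpha\Psi)(f_1,\dots,f_q)$ extends meromorphically to $P$. By the chain rule,
$$\frac{F_{q+1}-\Psi(F_1,\dots,F_q)}{K}$$
is extendable, and it commutes with $K$. Substituting it for $F_{q+1}$ divides $\omega$ by $K$. Since $\omega$ vanishes to finite order along $U$, finitely many such substitutions make the restrictions independent.

*Expansion at the pole.* Let $F=f+w_og+O(w_o^2)$ be one of the resulting functions. Both $f$ and $g$ are meromorphic on $P$. In the identity $\sum_k\coth w_k\,\{F,w_k\}=0$, the coefficient of $w_o^{-1}$ gives $Df=0$. The constant coefficient gives
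$$Dg-g\,D\log K_o+\{f,\log K_o\}=0,$$
that is,
$$D(g/K_o)=\{f,1/K_o\}.\tag{5}$$
These identities hold on all of $P$ by analytic continuation.

*Residues.* Translations preserve the bracket, and translation along $a$ preserves $f$. Eq. (5) therefore gives
$$\partial_s\big[(g/K_o)(w+sa)\big]=\big\{f,\,1/K_o(\cdot+sa)\big\}(w).$$
Choose $w^0\in P$ close to the origin, with $f$ and $g$ holomorphic at $w^0$, with $K_o(w^0)\neq0$, and with the $z_k(w^0)$ distinct. For $w$ near $w^0$, integrate in $s$ over a fixed small circle around $-z_j(w^0)$ that avoids all poles. The left side integrates to zero. Inside the circle, $1/K_o(w+sa)$ has one simple pole, with residue $1/(a_jR_j(w))$. Hence $\{f,1/R_j\}=0$. $\square$

Each equation $\{f,R_j\}=0$ says that $f$ is conserved by a smaller network. Indeed, fix $j\in N$. Since $Df=0$, the germ $f$ is a function of the $n-2$ variables
$$v_k=w_k-a_kz_j,\qquad k\ne o,j,$$
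and $R_j=\prod_k\sinh v_k$. So $f$ is a local invariant of the network with the real skew-symmetric matrix $\hat A_{kl}=\{v_k,v_l\}$.

Each $v_k$ commutes with $w_o$. Adding a suitable multiple of $w_o$ makes it commute with $w_j$ as well, without changing $\hat A$. Thus $A$ is congruent to the direct sum of $\hat A$ and an invertible $2\times2$ block, and
$$\operatorname{rank}\hat A=\operatorname{rank}A-2,\qquad\dim\ker\hat A=\dim\ker A.\tag{6}$$
This reduction affects only the component that contains $o$.

**Proposition 2.** *For every real skew-symmetric $A$, we have $\nu_*(A)\le e(A)$.*

*Proof.* The claim is trivial if $A=0$. Otherwise, Lemma 1 gives $\nu_*(A)\le1+\nu_*(\hat A)$, and we conclude by Eq. (6) and induction on the rank. $\square$

### 4.4 Rigidity of non-uniform networks

Proposition 2 uses one neighbour of $o$. We now use all of them. Let $d=|N|$, and let $M$ be the set of neurons outside $N\cup\{o\}$. Let $L$ be the complex span of the differences $z_k-z_l$, for $k,l\in N$, and let $\zeta$ be a basis of $L$ consisting of $d-1$ such differences. Locally, the solutions of $Df=0$ are the functions of $\zeta$ and $w_M=(w_m)_{m\in M}$. In these variables,
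$$R_j=r_j(\zeta)\,Q,\qquad r_j=\prod_{k\in N\setminus\{j\}}\sinh\big(a_k(z_k-z_j)\big),\qquad Q=\prod_{m\in M}\sinh w_m.$$

Fix a holomorphic function $f(\zeta,w_M)$ on a ball $U$. Let $\mathcal F$ be the set of meromorphic functions on the whole $(\zeta,w_M)$-space that commute with $f$ on $U$. This set is a field. By the Jacobi identity, it is also closed under brackets.

**Lemma 2.** *Let $\rho\in\mathcal F$, $E=\{\,\cdot\,,\rho\}$, and $\theta_m=Ew_m$ for $m\in M$. Suppose that every $\theta_m$ depends only on $\zeta$, that $E\theta_m=0$ for every $m$, and that $EQ/Q\in\mathcal F$. Then $w_m,\theta_m\in\mathcal F$ whenever $\theta_m\not\equiv0$.*

*Proof.* For $l\ge1$, the $l$-th derivative at $t=0$ of $\sum_m\log\sinh(w_m+t\theta_m)$ equals $E^{l-1}(EQ/Q)$, which lies in $\mathcal F$. Consequently
$$\sum_{m\in M}\big(\{f,w_m\}+t\{f,\theta_m\}\big)\coth(w_m+t\theta_m)$$
does not depend on $t\in\mathbb C$.

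If $\theta_m\ne0$, the $m$-th cotangent has poles at $t=(i\pi p-w_m)/\theta_m(\zeta)$, $p\in\mathbb Z$. Outside a countable union of proper analytic subsets of $U$, no two cotangents share a pole. At such points, the affine coefficient of the $m$-th cotangent vanishes at infinitely many $t$. Hence $\{f,w_m\}=\{f,\theta_m\}=0$ on a dense subset of $U$, and so identically. $\square$

Call a neuron *balanced* if it has exactly two neighbours and its two weights have the same modulus.

**Lemma 3.** *Suppose that $o$ is not balanced and that $R_j\in\mathcal F$ for all $j\in N$. Then $L\subset\mathcal F$. If $M=\emptyset$, it is enough to assume that all the ratios $R_j/R_k$ lie in $\mathcal F$.*

*Proof.* It suffices to find $d-1$ independent functions of $\zeta$ in $\mathcal F$. The ratios $r_j/r_k=R_j/R_k$ lie in $\mathcal F$. For $d=1$ there is nothing to prove. For $N=\{j,k\}$ and $\zeta=z_k-z_j$, the ratio is $-\sinh(a_k\zeta)/\sinh(a_j\zeta)$. It is nonconstant because $|a_j|\ne|a_k|$.

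Let $d\ge3$. A nonzero meromorphic function $\phi(\zeta)$ has a *leading term* $\phi^\circ$ and an *order* $q$, defined for generic $\zeta$ by
$$\phi(\varepsilon\zeta)=\varepsilon^q\big(\phi^\circ(\zeta)+O(\varepsilon)\big).$$
Here $\phi^\circ$ is a nonzero homogeneous rational function of degree $q$. Functions with independent leading terms are independent.

Put $p(s)=\prod_{k\in N}(s-z_k)$. Then $r_j^\circ$ is a nonzero constant multiple of the derivative $p'(z_j)$. We claim:

$(*)$ *At a point $\zeta$ where the $z_k$ are distinct, the common kernel of the differentials $d(r_j^\circ/r_k^\circ)$ is the radial line $\mathbb C\zeta$.*

The radial line is in the kernel by homogeneity. Conversely, let $\dot z$ be a variation in the kernel. It changes all the $\log p'(z_j)$ at the same rate. After subtracting a multiple of $z$, we may assume that this rate is zero. Vary the identity $1/p(s)=\sum_j1/\big(p'(z_j)(s-z_j)\big)$ to obtain
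$$\frac1{p(s)}\sum_j\frac{\dot z_j}{s-z_j}=\sum_j\frac{\dot z_j}{p'(z_j)(s-z_j)^2}=-\frac{d}{ds}\frac{h(s)}{p(s)},$$
where $h$ is the polynomial of degree less than $d$ with $h(z_j)=\dot z_j$. The left side is $O(s^{-d-1})$ at infinity, so $h$ is constant. All the $\dot z_j$ are then equal, and $\dot\zeta=0$. This proves $(*)$.

By $(*)$ and Euler's identity, it now suffices to find in $\mathcal F$ a function of $\zeta$ of nonzero order. There are three cases.

*Case 1: $d=3$.* For a small fixed $\eta>0$ and $z$ near zero,
$$\Sigma:=\sum_{j\in N}\frac1{a_jr_j}=\frac1{2\pi i}\oint_{|s|=\eta}\frac{ds}{\prod_{k\in N}\sinh(a_k(s+z_k))}.$$
So $\Sigma$ is holomorphic at the origin, with value $-\sum_ka_k^2\big/\big(6\prod_ka_k\big)\neq0$. Each $r_k\Sigma$ is a linear combination of ratios. It lies in $\mathcal F$ and has order $2$.

*Case 2: $d\ge4$ and the bracket is nonzero on $L$.* Since $\dim L\ge3$, any two elements of $L$ lie in a common hyperplane. The bracket is therefore nonzero on some hyperplane of $L$, and so on an open set of hyperplanes. By $(*)$, the differentials of the leading ratios at $\zeta$ span the hyperplane that annihilates $\zeta$. Hence two leading ratios have a nonzero bracket. The bracket of the corresponding ratios lies in $\mathcal F$ and has order $-2$.

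*Case 3: $d\ge4$ and the bracket vanishes on $L$.* If every $w_m$, $m\in M$, commutes with $L$, then $L$ commutes with all the variables of $f$, and we are done. Otherwise, some $\{w_{m_0},\cdot\,\}$ acts on functions of $\zeta$ as the derivative along a nonzero constant vector. This vector is not radial at a generic point. By $(*)$, there is a ratio $\rho$ such that $\theta_{m_0}=\{w_{m_0},\rho\}$ has order $-1$.

The operator $E=\{\,\cdot\,,\rho\}$ annihilates all functions of $\zeta$. Thus $E\theta_m=0$ and $EQ/Q=ER_j/R_j\in\mathcal F$. Lemma 2 gives $\theta_{m_0}\in\mathcal F$.

Only this last step used more than the ratios, and it does not occur when $M=\emptyset$. $\square$

**Proposition 3.** *Let $A=A_C\oplus B$, where $C$ is a non-uniform component, and put $\kappa=\dim\ker A_C$. If $0_\kappa$ denotes the zero matrix of size $\kappa$, then*
$$\nu_*(A)\le1+\nu_*(0_\kappa\oplus B).$$

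*Proof.* Choose a neuron $o\in C$ that has maximal degree $d$ in $C$ and is not balanced. If $d\ge3$, any neuron of maximal degree will do. Otherwise $C$ is a chain or ring with two consecutive weights of different moduli, and we take the neuron between them.

Let $f$ be a germ satisfying Eq. (4), and define $\mathcal F$ on a ball where $f$ is holomorphic. By Lemma 3, $L\subset\mathcal F$. Hence $r_j\in\mathcal F$ and $Q=R_j/r_j\in\mathcal F$. Lemma 2 now applies to every linear form $\ell\in\mathcal F$, and gives
$$m\in M,\quad\{w_m,\ell\}\ne0\quad\Longrightarrow\quad w_m\in\mathcal F.\tag{7}$$

Let $M'=\{m\in M\cap C:w_m\notin\mathcal F\}$. We show that $M'$ is empty. For $m\in M'$, Eq. (7) implies that $w_m$ commutes with $L$, and that every neighbour of $m$ in $M$ belongs to $M'$. Moreover, $m$ has at least one neighbour in $M$, since otherwise $w_m$ would commute with all the variables of $f$.

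Suppose $M'\ne\emptyset$. As $C$ is connected, some $m\in M'$ has a neighbour outside $M'$, and this neighbour must lie in $N$. Since $w_m$ commutes with $L$, the number $\{w_m,z_k\}=A_{mk}/a_k$ is the same for all $k\in N$. So $m$ is adjacent to all of $N$, and also to a neuron in $M$. Its degree is at least $d+1$, contrary to the choice of $o$.

Thus $f$ commutes with every reduced variable $v_k$, $k\in C\setminus\{o,j\}$. By Eq. (6) applied to $A_C$, it depends on these variables only through $\kappa$ linear forms that commute with everything. Since $f$ commutes with $R_j$, it also commutes with the remaining factor $\prod_{m\notin C}\sinh w_m$. It is therefore a local invariant of $0_\kappa\oplus B$, and Lemma 1 gives the inequality. $\square$

*Proof of Theorem 1.* Apply Proposition 3 to each non-uniform component in turn, and then apply Proposition 2 to the matrix that remains. This bounds $\nu_*(A)$ by the right side of Eq. (3).

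For the lower bound, a uniform component supplies $e(A_C)$ invariants by Proposition 1. A non-uniform component supplies $\prod_{k\in C}\cosh y_k$ and $\dim\ker A_C$ linear forms. These are independent, because the vector $(\tanh y_k)_{k\in C}$ does not always lie in $\ker A_C$. Invariants from different components involve disjoint variables and commute. Hence $\nu(A)$ is at least the right side of Eq. (3). $\square$

### 4.5 The state equation without bias

For invertible $A$, Theorem 1 counts the invariants of $\dot x=\tanh(Ax)$ itself. In odd dimension $A$ is singular. Then $y=Ax$ stays in a proper subspace, and a function of $x$ may also depend on the kernel coordinate. The same method handles this case for generic weights.

**Proposition 4.** *Let $n\ge2$. For Lebesgue-almost every real skew-symmetric $A$, every meromorphic function on $\mathbb C^n$ conserved by $\dot x=\tanh(Ax)$ is functionally dependent on $K(Ax)$.*

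*Proof.* For even $n$, almost every $A$ is invertible and has no zero entry off the diagonal. Theorem 1 then gives $\nu(A)=1$.

Let $n$ be odd. Almost every $A$ can be written uniquely as
$$A=\begin{pmatrix}B&Bc\\c^{\mathsf T}B&0\end{pmatrix},$$
where $B$ is skew-symmetric and invertible, has no zero entry off the diagonal, and $\cosh(c,y_*)\ne0$. Here $y_*\in\mathbb C^{n-1}$. Let $\xi$ consist of the first $n-1$ entries of $Ax$. Then $(\xi,x_n)$ are coordinates, and
$$\dot\xi=B\nabla\log K,\qquad\dot x_n=\tanh(c,\xi),\qquad K=\cosh(c,\xi)\prod_{k<n}\cosh\xi_k.$$

Use the notation of Section 4.3 for $B$, with $w=\xi-y_*$ and $o=1$. Then $M=\emptyset$. The degree $d=n-2$ is odd, so $o$ is not balanced.

Suppose there is a conserved function independent of $K$. The proof of Lemma 1 applies with the additional variable $x_n$ and two changes. The function $K_o$ acquires the factor $\cosh(c,\xi)$, which is nonzero near $w=0$. The right side of Eq. (5) acquires the term $-\tanh(c,\xi)\,\partial_{x_n}f/K_o$. Taking residues, we obtain a nonconstant $f(\zeta,x_n)$ such that, for all $j\in N$,
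$$Y_jf:=\{f,\log(R_j\cosh\lambda_j)\}+\tanh\lambda_j\,\partial_{x_n}f=0,\qquad\lambda_j=(c,\,y_*+w-z_ja).$$
The coefficients of the vector fields $Y_j$ are meromorphic in $(\zeta,B,c)$.

Examine these fields at $c=(\tfrac12,0,\dots,0)$, where every $\lambda_j$ equals $i\pi/4$. A local holomorphic function annihilated by all the $Y_j$ commutes with all the ratios $R_j/R_k$. By Lemma 3, applied for each fixed $x_n$, it commutes with $L$. Since $\hat B$ is invertible, it does not depend on $\zeta$. Since $\tanh(i\pi/4)\neq0$, it does not depend on $x_n$ either.

By the Frobenius theorem, the $Y_j$ and their iterated Lie brackets must therefore span the tangent space at some point. Some determinant formed from them is thus a nonzero meromorphic function of $(\zeta,B,c)$. For almost every real $(B,c)$, it does not vanish identically in $\zeta$. For these parameters, $Y_jf=0$ for all $j$ forces $f$ to be constant, a contradiction. $\square$

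## 5 Examples

**Coupling two blocks.** Take four neurons with $A_{12}=A_{34}=1$, $A_{23}=\gamma$, and no other connections. For $\gamma=0$ this is a block-diagonal network of [1], with two invariants. For $|\gamma|\notin\{0,1\}$ only the total energy remains, however weak the coupling. A second invariant returns at $|\gamma|=1$. For $\gamma=1$ and $u_k=\tanh y_k$, direct differentiation shows that the following function is conserved:
$$(1-u_2^2)(u_1+u_3)^2+(1-u_3^2)(u_2+u_4)^2+(1-u_2^2)(1-u_3^2).$$

**Matrices with the same spectrum.** Conjugate the matrix with $\gamma=1$ by a small nontrivial rotation in the plane of neurons 1 and 3. The spectrum is unchanged, but a weak connection appears between neurons 1 and 4. The network is no longer uniform, and the second invariant disappears.

**Convolutional networks.** A uniform ring conserves $I_1/I_0=\sum_k\epsilon_ku_ku_{k+1}$, and has about $n/2$ independent invariants in all. Add any connections between non-adjacent neurons, or pass to a two-dimensional grid with a neuron of degree three or more. Only the energy and the linear invariants are then left.

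## 6 Conclusions

Every skew-symmetric linear RNN is completely integrable. With the hyperbolic tangent, the number of invariants is instead given by Eq. (3), and it depends on the wiring. Apart from networks of rank at most two, the only connected integrable architectures are the uniform chains and rings. The $2\times2$ blocks of [1] are the shortest nontrivial uniform chains.

The results have two limits. First, they concern invariants that are meromorphic near $y_*$. They do not exclude invariants that are only smooth or analytic on real space, and they do not prove that real trajectories are chaotic. Second, when $A$ is singular, special biases can confine the motion to a subspace that has more invariants. For example, if each neuron of a uniform ring is duplicated and $b=0$, the two copies keep equal pre-activations and follow the integrable ring at double speed. Proposition 4 shows that unbiased networks with extra invariants form a set of measure zero, but we have not listed all the singular ones.

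## References

[1] M. Casoni, T. Guidi, A. Betti, S. Melacci, M. Gori. Generative system dynamics in recurrent neural networks. *IJCNN*, 2025. arXiv:2504.13951.

[2] B. Chang, M. Chen, E. Haber, E. H. Chi. AntisymmetricRNN: a dynamical system view on recurrent neural networks. *ICLR*, 2019.

[3] R. Vilela Mendes, J. T. Duarte. Vector fields and neural networks. *Complex Systems* 6, 1992.

[4] J. P. Bailey, G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*, 2019.

[5] M. J. Ablowitz, J. F. Ladik. Nonlinear differential-difference equations and Fourier analysis. *J. Math. Phys.* 17, 1976.

[6] L. Golinskii. Schur flows and orthogonal polynomials on the unit circle. arXiv:math/0511269.

[7] I. Nenciu. Lax pairs for the Ablowitz–Ladik system via orthogonal polynomials on the unit circle. *Int. Math. Res. Not.*, 2005.

[8] D. Damanik, M. Embree, J. Fillman. Gap labels for zeros of the partition function of the 1D Ising model via the Schwartzman homomorphism. arXiv:2211.01558.

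[9] V. V. Kozlov, D. V. Treshchev. Polynomial integrals of Hamiltonian systems with exponential interaction. *Math. USSR-Izv.* 34, 1990.

[10] C. Evripidou, P. Kassotakis, P. Vanhaecke. Morphisms and automorphisms of skew-symmetric Lotka–Volterra systems. arXiv:2010.16180.

[11] M. Visomirski, C. Griffin. Integrability of generalised skew-symmetric replicator equations via graph embeddings. arXiv:2408.09983.

[12] M. Visomirski, C. Griffin. New families and operations on integrable graphs. arXiv:2608.12006.

[13] S. L. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics, I. *Funct. Anal. Appl.* 16, 1982.

[14] J. J. Morales-Ruiz, J.-P. Ramis. Galoisian obstructions to integrability of Hamiltonian systems. *Methods Appl. Anal.* 8, 2001.

[15] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[16] V. I. Arnold. *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
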